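# A Note on Projector Sparsity and the Order of Zeros in the Two-Grid Method for Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-grid method for real positive definite Toeplitz systems of size $n$, with the Richardson smoother, $\lfloor n/2\rfloor$ coarse unknowns and an exact coarse solve. Sun, Chan and Chang proved uniform convergence with a three-point projector when the generating function has a single zero, at $0$ or $\pi$, of order at most 2. For a zero of order $2q$, the known projectors have a number of nonzero entries per unknown proportional to $q$. We show that this order barrier holds for all fixed stencils and for all interpolatory projectors with bounded entries. We then show that it fails for general projectors: $q^{o(1)}$ nonzero entries per unknown, independently of $n$, give uniform convergence. With $n^{o(1)}$ entries per unknown, no condition on the order is needed. Uniform convergence is then attained for every bounded, even, nonnegative generating function whose zero set has measure less than $\pi$, and no projector attains it when the measure exceeds $\pi$. The constructions are asymptotic and assume exact arithmetic.

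**AMS(MOS) subject classifications.** 65F10, 65N55, 15B05.

**Key Words:** Two-Grid Method, Toeplitz Matrices, Richardson Method, Sparse Projectors, Matrix Rigidity.

## 1 Introduction

Let $f$ be a bounded, even, nonnegative function on $[-\pi,\pi]$ which is not zero almost everywhere. All generating functions in this paper are of this kind. We write $A=\mathcal T_n[f]$ for the $n$-by-$n$ Toeplitz matrix whose $(j,k)$ entry is the $(j-k)$th Fourier coefficient of $f$. It is real and positive definite, with

$$
\|e\|_A^2=\langle Ae,e\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)|\hat e(\theta)|^2d\theta,\qquad \hat e(\theta)=\sum_x e_xe^{ix\theta}. \tag{1}
$$

By Szegő's theorem [1], its eigenvalues $\lambda_1\le\cdots\le\lambda_n$ are asymptotically distributed as the values of $f$. Zeros of $f$ therefore make the system $Au=b$ ill-conditioned.

Fiorentino and Serra [2] introduced multigrid methods for such systems. Sun, Chan and Chang [3] proved that the two-grid method (TGM) with the Richardson smoother and the stencil $(1,2,1)$ converges uniformly in $n$ if $f(\theta)\ge\gamma(1-\cos\theta)$ for some $\gamma>0$. They proved the same for a zero at $\pi$, with the stencil $(-1,2,-1)$. This covers a zero of order at most 2.

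Later work treats higher orders by longer stencils; see Serra Capizzano [4], Aricò, Donatelli and Serra-Capizzano [5], and Charina et al. [6]. For a zero of order $2q$ at the origin, the symbol of the stencil has to vanish to order $q$ at $\pi$. Donatelli [7] identified this requirement with the classical order condition on grid transfers, see Hemker [8], and showed that the binomial stencil with $q+1$ points is the shortest one satisfying it. At the other extreme, the best coarse space of a given dimension is spanned by eigenvectors, and its usual bases are dense; see Brannick et al. [9].

We ask how far the restriction on the order in [3] can be relaxed for a given number of nonzero entries in the projector. We first prove that, in the classical families, this number must grow linearly with the order. Our main result is that linear growth is not necessary in general. If $f(\theta)\ge\gamma(1-\cos\theta)^q$ with $q\ge3$, then TGM converges uniformly with $\lfloor n/2\rfloor$ coarse unknowns and a projector that has at most

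$$
\exp\big(C\sqrt{\log q}\,(\log\log q)^3\big)=q^{o(1)}
$$

nonzero entries per fine unknown. Thus the attainable order grows faster than any power of the number of entries. The same holds whenever $f$ dominates a nonzero, nonnegative, even trigonometric polynomial of degree $q$, wherever its zeros lie.

We then remove the condition on the order. For every real positive definite Toeplitz matrix, a projector with $n^{o(1)}$ entries per unknown performs almost as well as the eigenvector space of dimension $(1/2-o(1))n$. This applies even when $f$ vanishes on an interval. In that case an interpolatory projector with bounded entries needs a number of entries proportional to $n$ for some unknown.

The constructions use ideas from matrix rigidity. Dvir and Liu [10] showed that a Toeplitz matrix is the sum of a sparse matrix and a matrix of rank $o(n)$. We need a version in which the left factor of the low rank term is also sparse, and we prove it in full. We know of no earlier projector whose number of entries per unknown is sublinear in the order of the zero.

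In §2, we recall TGM and express its convergence factor in terms of the coarse space. In §3, we prove the order barrier for classical projectors. The decomposition of Toeplitz matrices is given in §4, and the sparse projectors are constructed in §5. In §6, we give a small example and discuss the scope of the results. Concluding remarks are in §7.

## 2 The Two-Grid Method and Its Convergence Factor

Let $A$ be real and positive definite. As in [3], a *projector* is a real $m$-by-$n$ matrix $P$ of rank $m<n$. Its columns correspond to the fine unknowns, and $V=\operatorname{range}P^T$ is the coarse space. With $\nu\ge1$ Richardson steps, the iteration matrix of TGM is

$$
G=[I-P^T(PAP^T)^{-1}PA]S^\nu,\qquad S=I-\frac1\rho A,\qquad \rho\ge\lambda_n.
$$

For the sequence $\mathcal T_n[f]$ we fix $\nu$ and take $\rho=\operatorname{ess\,sup}f$. We say that TGM *converges uniformly* if $\limsup_{n\to\infty}\|G\|_A<1$. Norms, distances and orthogonality without a subscript are Euclidean, and $|E|$ is the measure of a set $E\subset[-\pi,\pi]$.

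Both factors of $G$ are self-adjoint in the $A$-inner product, and the first one projects onto $\{z:Az\perp V\}$. Taking adjoints gives

$$
\|G\|_A=\max_{z\ne0,\ Az\perp V}\frac{\|S^\nu z\|_A}{\|z\|_A}. \tag{2}
$$

Hence enlarging $V$ cannot increase $\|G\|_A$. The subspace in (2) contains a nonzero combination of the first $m+1$ eigenvectors. This gives the known bound (compare [9, Lemma 1])

$$
\|G\|_A\ge(1-\lambda_{m+1}/\rho)^\nu. \tag{3}
$$

We also use the following standard two-sided form of the correcting condition.

**Lemma 1** *Let $\beta=\max_{e\ne0}\operatorname{dist}(e,V)^2/\|e\|_A^2$. Then*

$$
\frac1{\rho\beta}\le1-\|G\|_A^2\le\frac{2\nu}{\rho\beta}.
$$

**Proof:** Let $\Pi$ be the orthogonal projection onto $V^\perp$. Then $\beta=\|\Pi A^{-1/2}\|^2=\|A^{-1/2}\Pi\|^2$. Thus $1/\beta$ is the minimum of $\|Az\|^2/\|z\|_A^2$ over the vectors $z$ in (2). Now apply $1-2\nu x\le(1-x)^{2\nu}\le1-x$, valid on $[0,1]$, to the eigenvalues of $A/\rho$. $\square$

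Complex vectors $e$ may be used to bound $\beta$ from below, since the numerator and the denominator are both additive over real and imaginary parts.

## 3 The Order Barrier for Classical Projectors

We consider three families of projectors.

- $P$ has a *fixed $k$-point stencil* if $P_{j,x}=p_{x-2j}$, where the sequence $p$ is independent of $n$ and has $k$ nonzero terms. These need not be adjacent.
- $P$ has *width $k$* if the nonzero entries of each row lie within $k$ consecutive positions. The rows are otherwise arbitrary.
- $P$ is *interpolatory* if its columns include the columns of $I_m$, as in classical algebraic multigrid. Its sparsity pattern is otherwise arbitrary.

We use the Turán–Nazarov inequality [11]. There is an absolute constant $C_0>2\pi$ such that, if $g$ has at most $k$ nonzero entries and $|E|>0$, then

$$
\sup_{\theta\in E}|\hat g(\theta)|\ge(|E|/C_0)^{k-1}\sum_x|g_x|. \tag{4}
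$$

On at least half of any interval $J$, the function $|\hat g|^2$ is at most twice its mean over $J$. Taking that subset as $E$, we get

$$
\frac1{|J|}\int_J|\hat g|^2d\theta\ge\frac12\Big(\frac{|J|}{2C_0}\Big)^{2k-2}\|g\|^2. \tag{5}
$$

**Theorem 1** *Let $A=\mathcal T_n[f]$ and let $P$ have at most $n/2$ rows. In (i) and (ii), assume that $f(\theta)\le C|\theta|^\alpha$ for some $\alpha>0$, and that $k$ and $t$ are fixed.*

*(i) If $P$ has a fixed $k$-point stencil or has width $k$, then $1-\|G\|_A^2=O(n^{2k-2-\alpha})$.*

*(ii) If $P$ is interpolatory, has at most $t$ nonzero entries per column, and has entries bounded independently of $n$, then $1-\|G\|_A^2=O(n^{2t+1-\alpha})$.*

*(iii) Suppose instead that $f$ vanishes on an interval, and let $k$ and $t$ depend on $n$. For some $c>0$ and all large $n$, uniform convergence requires $k\ge cn$ for projectors of width $k$, and $t\ge cn$ for the projectors in (ii).*

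**Proof:** Fix $0<\eta\le1/5$ and a smooth function $\phi$, compactly supported in $(0,1)$ and equal to 1 on $[\eta,1-\eta]$. For $0\le\theta\le1/n$, let $e^\theta_x=\phi(x/n)e^{ix\theta}$. The $r$th difference of $e^\theta$, extended by zero, has squared norm $O(n^{1-2r})$. If $2r\ge\alpha$, then

$$
f(\omega)\le C'n^{-\alpha}\big(1+n^{2r}|1-e^{i\omega}|^{2r}\big).
$$

So by (1), uniformly in $\theta$,

$$
\|e^\theta\|_A^2=O(n^{1-\alpha}). \tag{6}
$$

For (i), take $\eta=1/(16k)$. We claim that $V^\perp=\ker P$ contains at least $cn$ unit vectors with disjoint supports in $[\eta n,(1-\eta)n]$, each having at most $k$ nonzero entries.

For a fixed stencil, use even translates of $g_x=(-1)^xp_{1-x}$. Indeed, $\sum_xg_xp_{x-2j}$ changes sign under the substitution $x\mapsto1+2j-x$, and so is zero.

For width $k$, consider windows of $k$ consecutive indices. Each row meets at most $2k-1$ windows, so at most $n-n/(2k)$ windows meet $k$ or more rows. At least $n-n/(8k)-k$ windows lie in $[\eta n,(1-\eta)n]$. Thus at least $3n/(8k)-k$ of these meet fewer than $k$ rows, and each of them supports a nonzero vector in $\ker P$. At least a fraction $1/k$ of them can be chosen disjoint. This proves the claim.

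Now $\operatorname{dist}(e^\theta,V)^2\ge\sum_g|\hat g(\theta)|^2$, where the sum is over these vectors. By (5), the mean of the sum over $[0,1/n]$ is at least $c'n^{3-2k}$. Together with (6) and Lemma 1, this proves (i).

For (ii), choose $x_0\in[n/5,4n/5]$ outside the $m$ identity columns. Column $x_0$ is a combination of at most $t$ identity columns. Hence there is $g\in\ker P$ with $g_{x_0}=1$, bounded entries, and at most $t+1$ nonzero entries. Applying (4) to the vector $(g_x\phi(x/n))_x$, we find $\theta\in[0,1/n]$ with $|\langle e^\theta,g\rangle|\ge cn^{-t}$. Thus $\beta\ge c'n^{\alpha-2t-1}$, and Lemma 1 gives (ii).

For (iii), we first find a nonzero $g\in\ker P$ with at most $\ell$ nonzero entries, and an index $x_0\in[n/10,9n/10]$ with $|g_{x_0}|\ge c\|g\|/\sqrt n$. In the interpolatory case the vector just used will do, with $\ell=t+1$. In the other case we may assume $k\le n/100$, and we take $\ell=4k$. At least $0.76n$ windows of length $4k$ lie in $[n/10,9n/10]$, and each row meets fewer than $5k$ of them. So one of them meets fewer than $4k$ rows and supports such a $g$.

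Let $f=0$ on $[\theta_0-2a,\theta_0+2a]\subset[-\pi,\pi]$. For $d=\lfloor n/11\rfloor$ and $|\theta-\theta_0|\le a$, put

$$
e_x=\binom{2d}{d}^{-1}\binom{2d}{d+x-x_0}e^{ix\theta}.
$$

For large $n$ this vector is supported in $[1,n]$, and $|\hat e(\omega)|\le n\cos^{2d}((\omega+\theta)/2)$. Since $f$ is even, (1) gives $\|e\|_A^2\le\rho n^2\cos^{4d}(a/2)$. By (4), some such $\theta$ has $|\langle e,g\rangle|\ge(2a/C_0)^{\ell}|g_{x_0}|$. Therefore

$$
\beta\ge c'n^{-3}(2a/C_0)^{2\ell}\cos^{-4d}(a/2).
$$

This stays bounded only if $\ell$ is at least a constant multiple of $n$. $\square$

For $\alpha=2q$, uniform convergence thus requires $k\ge q+1$ in (i) and $t\ge q$ in (ii). For fixed stencils this is the classical order condition, which the binomial stencils meet [4, 7]. In particular, no choice of weights or positions for a projector of width 3 extends the theorem of [3] beyond order 4.

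The proof shows where the barrier comes from: in each family, $\ker P$ contains sparse vectors. We therefore need a sparse $P$ whose kernel avoids such vectors.

## 4 A Decomposition of Toeplitz Matrices

Let $t\ge1$. We say that an $N$-by-$N$ matrix $M$ is *of type $(t,\delta)$* if

$$
M=X+YW,
$$

where $Y$ has at most $\delta N$ columns and each row of $[X\ \ Y]$ has at most $t$ nonzero entries. There is no restriction on $W$. In other words, once $\delta N$ extra linear forms in $x$ are stored beside $x$, each entry of $Mx$ is a combination of $t$ stored numbers. For $x\ge3$ we write

$$
\sigma(x)=\sqrt{\log x}\,(\log\log x)^3 .
$$

**Theorem 2** *There is an absolute constant $C$ such that every real Toeplitz matrix of order $n\ge3$ is of type $(e^{C\sigma(n)},(\log n)^{-4})$, with real $X$, $Y$ and $W$.*

The proof combines several earlier ideas. The reduction to a tensor product of short Fourier matrices is that of Dvir and Liu [10]. The use of triangular factors and concentration follows Alman [12] and Kivva [13]; see [14, Appendix C] for a related application to short linear recovery formulas. Factoring the short Fourier matrices in place, and running the factorizations in step, is an idea from recent work on exact Fourier circuits [15]. We claim no novelty for Lemma 3, but prove it for completeness.

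We begin with some rules for types. If $M_i=X_i+Y_iW_i$ is of type $(t_i,\delta_i)$, then $M_1+M_2$ is of type $(t_1+t_2,\delta_1+\delta_2)$. The product is of type $(t_1t_2,\delta_1+\delta_2)$, because

$$
M_1M_2=X_1X_2+(X_1Y_2)W_2+Y_1(W_1M_2).
$$

A direct sum of matrices of type $(t,\delta)$ is of that type. A matrix with at most one nonzero entry per row is of type $(1,0)$. If $M$ is of type $(t,\delta)$, its leading block of order $n$ is of type $(t,\delta N/n)$. Finally, a real matrix of type $(t,\delta)$ over $\mathbb C$ is of type $(2t,2\delta)$ over $\mathbb R$, as one sees by taking real parts. We may therefore work over $\mathbb C$.

A *monomial matrix* is a permutation matrix times an invertible diagonal matrix. A *layer* is a matrix that performs updates $x_i\leftarrow x_i+c_{ij}x_j$ on pairwise disjoint pairs $\{i,j\}$ and leaves the other coordinates unchanged.

**Lemma 2** *For every integer $h\ge1$, a tensor product of $r$ layers is of type $\big((r+1)^{2h},(r+3)e^{-2h^2/r}\big)$.*

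**Proof:** Each layer is similar, by a monomial matrix, to a direct sum of copies of $[1]$ and of $Z=\begin{bmatrix}1&0\\1&1\end{bmatrix}$. So it suffices to treat $Z^{\otimes d}$ with $d\le r$. If $d\le2h$, each row has at most $2^{2h}$ nonzero entries and there is nothing to prove.

Let $d>2h$ and $\ell=\lfloor d/2\rfloor-h$. Index the coordinates by the subsets of $\{1,\dots,d\}$, so that $(Z^{\otimes d}c)_x=\sum_{y\subseteq x}c_y$. As extra linear forms we store the outputs $(Z^{\otimes d}c)_x$ with $|x|\notin[\ell,\ell+2h]$, and the numbers

$$
b_{i,w}=\sum_{y\subseteq w}\binom{i-|y|}{\ell-|y|}^{-1}c_y,\qquad |w|=\ell,\quad \ell\le i\le\ell+2h .
$$

By Hoeffding's inequality, at most $2^de^{-2h^2/r}$ subsets have size at most $d/2-h$, and the same holds for size at least $d/2+h$. The number of extra forms is thus at most $(2h+3)2^de^{-2h^2/r}$, and $2h+3\le r+3$.

It remains to recover the outputs with $|x|=i\in[\ell,\ell+2h]$. A set $y\subseteq x$ with $|y|\le\ell$ lies in exactly $\binom{i-|y|}{\ell-|y|}$ subsets of $x$ of size $\ell$. Hence

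$$
(Z^{\otimes d}c)_x=\sum_{y\subseteq x,\ |y|>\ell}c_y+\sum_{w\subseteq x,\ |w|=\ell}b_{i,w}.
$$

Each term is indexed by a set obtained from $x$ by deleting at most $2h$ elements. There are at most $(d+1)^{2h}$ such sets. $\square$

We say that a matrix has *depth at most $d$* if it is a product of at most $d$ layers and any number of monomial matrices. This property is preserved by inverses, transposes and direct sums. Let $F_p=(\omega^{jk})_{0\le j,k<p}$, where $\omega=e^{2\pi i/p}$.

**Lemma 3** *For $p\ge2$, the matrix $F_p$ has depth $O(\log^2p)$.*

**Proof:** By a *register* we mean an ordered list of coordinates. We first study updates $v\leftarrow v+Tu$ between disjoint registers $u$ and $v$. Successive updates between the same registers add their matrices.

Let $b=2^a$. The radix-2 FFT shows that $F_b$ has depth at most $2a$, since

$$
\begin{bmatrix}1&1\\1&-1\end{bmatrix}=Z\begin{bmatrix}1&0\\0&-2\end{bmatrix}Z^T.
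$$

A Toeplitz matrix $T$ of order $b$ is the sum of a circulant and a skew-circulant matrix. Each of these has the form $R^{-1}DR$, where $D$ is diagonal and $R$ is $F_b$ times an invertible diagonal matrix. The update by $R^{-1}DR$ is done by applying $R$ to both registers, then one layer, then $R^{-1}$ to both registers. So the update by $T$ has depth at most $8a+2$.

Now suppose that there are $p\ge3$ coordinates, and choose $b=2^a$ with $p/6<b\le p/3$. Let $T$ be Toeplitz with at most $b$ rows and at most $b$ columns. Extend it to a Toeplitz matrix $T'$ of order $b$, and extend $u$ and $v$ to disjoint registers of length $b$. Then $T$, padded with zeros, equals $\frac14(I+\Sigma_1)T'(I+\Sigma_2)$ for suitable diagonal sign matrices $\Sigma_1,\Sigma_2$. Four updates by $T'/4$, combined with sign changes, therefore perform the update by $T$. Its depth is $O(\log p)$.

The same depth bound holds for the update by a product $T_1T_2$ of two such matrices. Choose a third register $w$, disjoint from $u$ and $v$, and use the device of Ben-Or and Cleve [16]:

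$$
w\leftarrow w+T_2u,\qquad v\leftarrow v+T_1w,\qquad w\leftarrow w-T_2u,\qquad v\leftarrow v-T_1w.
$$

The net effect is $v\leftarrow v+T_1T_2u$, with $w$ restored.

Next let $L$ be an invertible lower triangular Toeplitz matrix of order $p\ge3$. Split it into blocks of orders $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$:

$$
L=\begin{bmatrix}L_1&0\\T&L_2\end{bmatrix}
=\begin{bmatrix}L_1&0\\0&L_2\end{bmatrix}\begin{bmatrix}I&0\\L_2^{-1}T&I\end{bmatrix}.
$$

Both $L_2^{-1}$ and $T$ are Toeplitz. Each half of the index set splits into at most three intervals of length at most $b$. So the last factor is a product of at most 27 updates of the kind just treated. The blocks $L_1$ and $L_2$ are factored recursively and in parallel, and orders 1 and 2 need at most one layer. Hence $L$ has depth $O(\log^2p)$.

Finally, let $c_j=\prod_{l=1}^j(1-\omega^l)$, which is nonzero for $0\le j<p$. The Gaussian binomial identity

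$$
z^k=\sum_{s=0}^k\frac{c_k}{c_sc_{k-s}}\prod_{l=0}^{s-1}(z-\omega^l),\qquad 0\le k<p,
$$

evaluated at $z=\omega^j$, gives

$$
\omega^{jk}=c_jc_k\sum_{s=0}^{\min(j,k)}\frac1{c_{j-s}}\cdot\frac{(-1)^s\omega^{s(s-1)/2}}{c_s}\cdot\frac1{c_{k-s}}.
$$

Thus $F_p=D_1LD_2L^TD_1$, where $D_1,D_2$ are invertible diagonal matrices and $L$ is the lower triangular Toeplitz matrix with first column $(1/c_j)$. The lemma follows. $\square$

**Proof of Theorem 2:** We may assume that $n$ is large, since bounded $n$ is covered by increasing $C$. Let $N=p_1\cdots p_r$ be the smallest product of initial primes with $N\ge2n$. Chebyshev's estimates give

$$
p_r=O(\log n),\qquad r=O(\log n/\log\log n),\qquad N/n=O(\log n).
$$

The given matrix is the leading block of a circulant matrix of order $N$. By the Chinese remainder theorem, a permutation of the indices turns this circulant into $F^{-1}DF$, where $D$ is diagonal and $F=F_{p_1}\otimes\cdots\otimes F_{p_r}$.

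By Lemma 3, each $F_{p_i}$ is an alternating product of monomial matrices and $d=O((\log\log n)^2)$ layers. Inserting identity matrices makes $d$ the same for all $i$. The circulant is therefore a product of $2d$ tensor products of layers and of matrices of type $(1,0)$.

Apply Lemma 2 with $h=\lceil2\sqrt{r\log\log n}\,\rceil=O(\sqrt{\log n})$. The circulant is of type

$$
\big((r+1)^{4hd},\ 2d(r+3)(\log n)^{-8}\big).
$$

The first parameter is $e^{O(\sigma(n))}$. Passing to the leading block and to real parts doubles the first parameter and multiplies the second by $O(\log n)$. The second is then at most $(\log n)^{-4}$ for large $n$. $\square$

## 5 Convergence Analysis for Sparse Projectors

We say that a subspace $U\subset\mathbb R^n$ has an *$(s,t)$-cover* if it lies in the range of a real matrix $Q$ with at most $s$ columns and at most $t$ nonzero entries per row, where $t\ge1$. A coordinate subspace of dimension $s$ has an $(s,1)$-cover. We need two facts.

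**(a)** If $U$ has an $(s,t')$-cover $Q$, and $M=X+YW$ is of type $(t,\delta)$ over $\mathbb R$, then $[XQ\ \ Y]$ is an $(s+\delta n,tt')$-cover of $MU$.

**(b)** If $U$ has an $(n/2,t)$-cover $Q$, then $U\subset\operatorname{range}P^T$ for a projector $P$ with $\lfloor n/2\rfloor$ rows and at most $t+1$ nonzero entries per column. To obtain $P^T$, delete dependent columns of $Q$ and append suitable distinct unit vectors.

The plan is to find a good coarse space of dimension slightly below $n/2$ that is obtained from coordinate subspaces by applying Toeplitz matrices. The spare dimensions then pay for a sparse cover. We start with zeros of finite order.

**Theorem 3** *For every $0<\varepsilon<1$ there is a constant $C_\varepsilon$ with the following property. Let $f_0\ge0$ be an even trigonometric polynomial of degree at most $q$, where $q\ge3$, and let $\lambda>0$ satisfy*

$$
|\{\theta:f_0(\theta)<\lambda\}|\le(1-\varepsilon)\pi. \tag{7}
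$$

*For every $n\ge C_\varepsilon q$ there is a projector with $\lfloor n/2\rfloor$ rows and at most $e^{C_\varepsilon\sigma(q)}$ nonzero entries per column such that*

$$
\|G\|_A\le\sqrt{1-\lambda/\rho}
$$

*for every $A=\mathcal T_n[f]$ with $f\ge f_0$, every $\rho\ge\lambda_n$ and every $\nu\ge1$.*

Every $f_0\not\equiv0$ satisfies (7) for some $\lambda>0$.

**Proof:** By the Fejér–Riesz theorem, $f_0(\theta)=|g(e^{i\theta})|^2$ for a real polynomial $g(z)=\sum_{j=0}^qg_jz^j$ with $g_0\ne0$. If $e$ is extended by zero, then (1) gives

$$
\|e\|_A^2\ge\sum_{x\in\mathbb Z}\Big(\sum_{j=0}^qg_je_{x-j}\Big)^2. \tag{8}
$$

Let $b_0=Kq$, where the integer $K\ge8/\varepsilon$ is chosen so that $(\log K)^{-4}\le\varepsilon/8$. For $n\ge b_0$, split the indices into consecutive blocks with lengths between $b_0$ and $2b_0$. We construct a coarse space on each block.

Consider a block of length $b$, with its indices relabelled $0,\dots,b-1$. Let $L$ be the lower triangular Toeplitz matrix, and $B$ the circulant matrix, with first column $(g_0,\dots,g_q,0,\dots,0)^T$. Then $L$ is invertible, and $L$ and $B$ agree in rows $q,\dots,b-1$.

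Let $\Pi$ be the orthogonal projection onto the Fourier modes whose frequencies $2\pi j/b$ satisfy $f_0(2\pi j/b)<\lambda$. It is a real circulant matrix, since $f_0$ is even. The set $\{f_0<\lambda\}$ consists of at most $q$ arcs of the circle. So by (7), the rank $s$ of $\Pi$ satisfies

$$
s\le(1-\varepsilon)b/2+q .
$$

Let $E_j$ be the span of the first $j$ unit vectors. A Vandermonde matrix with distinct nodes is nonsingular, so $\operatorname{range}\Pi=\Pi E_s$. We define

$$
U=L^{-1}(E_q+\Pi E_s).
$$

We first check that $U$ approximates well. Given $e\in\mathbb R^b$, let $w$ be the vector $Le$ with its first $q$ entries replaced by zero. The eigenvalues of $B$ on $\ker\Pi$ have modulus at least $\sqrt\lambda$. Hence there is a real vector $u$ with

$$
Bu=(I-\Pi)w,\qquad \|u\|^2\le\|w\|^2/\lambda .
$$

In rows $q,\dots,b-1$, the vector $L(e-u)$ equals $w-Bu=\Pi w$. Thus $e-u\in U$, and

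$$
\operatorname{dist}(e,U)^2\le\frac1\lambda\sum_{x=q}^{b-1}\Big(\sum_{j=0}^qg_je_{x-j}\Big)^2. \tag{9}
$$

We next cover $U$. Both $\Pi$ and $L^{-1}$ are real Toeplitz matrices. Let $t=e^{C\sigma(b)}$. By Theorem 2 and two applications of (a), $U$ has a cover with at most $t(t+1)$ nonzero entries per row. Its number of columns is at most

$$
s+q+2b(\log b)^{-4}\le\frac{(1-\varepsilon)b}2+2q+\frac{\varepsilon b}4\le\frac b2 .
$$

Take the direct sum of these covers over all blocks and apply (b). Since $b\le2Kq$, the resulting projector has at most $e^{C_\varepsilon\sigma(q)}$ nonzero entries per column. Different blocks contribute different terms of (8) to (9). Summing over the blocks therefore gives $\beta\le1/\lambda$, and Lemma 1 completes the proof. $\square$

**Corollary 1** *Let $0<\eta<1$ and $q\ge3$. For $n\ge C_\eta q$ there is a projector, depending only on $n$, $q$ and $\eta$, with $\lfloor n/2\rfloor$ rows and at most $e^{C_\eta\sigma(q)}$ nonzero entries per column, such that*

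$$
\|G\|_A\le\sqrt{1-(1-\eta)^q\gamma/\rho}
$$

*whenever $f(\theta)\ge\gamma(1-\cos\theta)^q$ with $\gamma>0$. The same holds with $1+\cos\theta$ in place of $1-\cos\theta$.*

**Proof:** By scaling, we may take $\gamma=1$. Apply Theorem 3 with $f_0=(1\mp\cos\theta)^q$, $\lambda=(1-\eta)^q$ and $\sin(\pi\varepsilon/2)=\eta$. $\square$

The bound in [3] for $q=1$ is $\sqrt{1-\gamma/\rho}$. For $f=\gamma(1-\cos\theta)^q$, the median of $f$ is $\gamma$. So (3) and Szegő's theorem give $1-\|G\|_A^2\le2\nu\gamma/\rho+o(1)$ for every projector with $\lfloor n/2\rfloor$ rows. For this $f$ we have $\gamma/\rho=2^{-q}$. The sparse projectors thus come arbitrarily close to the best possible base in the exponential dependence on $q$.

We now allow zeros of any kind. The next theorem makes no assumption on a generating function.

**Theorem 4** *There are absolute constants $C$ and $n_0$ with the following property. Let $A$ be a real positive definite Toeplitz matrix of order $n\ge n_0$. Put $\varepsilon=1/\log n$ and $s=\lfloor n/2\rfloor-\lceil\varepsilon n\rceil$. There is a projector with $\lfloor n/2\rfloor$ rows and at most $e^{C\sigma(n)}$ nonzero entries per column such that, for all $\rho\ge\lambda_n$ and $\nu\ge1$,*

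$$
\|G\|_A\le\Big(1-\frac{(1-\varepsilon)\lambda_{s+1}}{\rho}\Big)^\nu+\frac1n .
$$

**Proof:** Let the columns of $H$ be orthonormal eigenvectors for $\lambda_{s+1},\dots,\lambda_n$. Following the usual maximal volume argument, choose a set $J$ of $n-s$ rows that maximizes $|\det H_J|$. By Cramer's rule, the entries of $HH_J^{-1}$ have modulus at most 1. Hence $\|H_J^{-1}\|=\|HH_J^{-1}\|\le n$, and

$$
\|H^Ty\|\ge\|y\|/n\qquad\text{for all }y\text{ supported on }J. \tag{10}
$$

Let $E$ be the coordinate subspace on the complement of $J$, which has dimension $s$. Put

$$
j=\lceil2\log^2n\rceil,\qquad M=A^{-j-1},\qquad U=ME.
$$

We first show that every coarse space $V\supset U$ satisfies the stated bound. If $Az\perp U$, then $z=A^jy$ with $y$ supported on $J$. By (10),

$$
\|z\|_A^2\ge\lambda_{s+1}^{2j+1}\|y\|^2/n^2 .
$$

Let $z'$ be the component of $z$ along the eigenvectors with eigenvalues below $\mu=(1-\varepsilon)\lambda_{s+1}$. Then

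$$
\|z'\|_A^2\le\mu^{2j+1}\|y\|^2\le n^2e^{-2\varepsilon j}\|z\|_A^2\le n^{-2}\|z\|_A^2 .
$$

The matrix $S^\nu$ does not increase $\|z'\|_A$, and it multiplies $\|z-z'\|_A$ by at most $(1-\mu/\rho)^\nu$. The bound now follows from (2).

To cover $U$, we use displacement rank, as in Kailath, Kung and Morf [17]. Let $K$ be the lower shift matrix and write $\nabla X=KX-XK$. The matrix $\nabla A$ vanishes outside its first row and last column, so its rank is at most 2. The identities

$$
\nabla(X_1X_2)=(\nabla X_1)X_2+X_1\nabla X_2,\qquad \nabla(X^{-1})=-X^{-1}(\nabla X)X^{-1}
$$

give $\operatorname{rank}\nabla M\le2j+2$. Since $I-KK^T$ has rank one, there are real vectors $u_i,v_i$ with

$$
M-KMK^T=M(I-KK^T)-(\nabla M)K^T=\sum_{i=1}^{2j+3}u_iv_i^T .
$$

Multiply by $K^l$ on the left and by $(K^T)^l$ on the right, and sum over $0\le l<n$. The left side telescopes, and we obtain

$$
M=\sum_{i=1}^{2j+3}L(u_i)L(v_i)^T,
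$$

where $L(u)$ is the lower triangular Toeplitz matrix with first column $u$.

By Theorem 2 and the rules for types, $M$ is of type $(e^{O(\sigma(n))},\delta)$ with $\delta=2(2j+3)(\log n)^{-4}$. For large $n$ we have $\delta\le\varepsilon$, so $s+\delta n\le n/2$. Facts (a) and (b) now give the projector. $\square$

**Corollary 2** *Let $A=\mathcal T_n[f]$ and $\mu_f=\sup\{\lambda:|\{f\le\lambda\}|<\pi\}$.*

*(i) If $|\{f=0\}|<\pi$, then $\mu_f>0$. The projectors of Theorem 4, which have $n^{o(1)}$ nonzero entries per column, give*

$$
\limsup_{n\to\infty}\|G\|_A\le(1-\mu_f/\rho)^\nu<1 .
$$

*If $\mu_f$ is the only median of $f$, then no projectors with $\lfloor n/2\rfloor$ rows give a smaller limit.*

*(ii) If $|\{f=0\}|>\pi$, then $\|G\|_A\to1$ for all projectors with $\lfloor n/2\rfloor$ rows.*

**Proof:** In (i), $|\{f\le\lambda\}|$ decreases to $|\{f=0\}|$ as $\lambda\downarrow0$, so $\mu_f>0$. Since $s/n\to1/2$, Szegő's theorem gives $\liminf\lambda_{s+1}\ge\mu_f$, and Theorem 4 applies. If the median is unique, then $\lambda_{\lfloor n/2\rfloor+1}\to\mu_f$. In (ii), $\lambda_{\lfloor n/2\rfloor+1}\to0$. The two lower bounds follow from (3). $\square$

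For example, let $f=0$ for $|\theta|<a$ and $f=1$ otherwise, where $0<a<\pi/2$. Then $\mu_f=\rho=1$, so the sparse projectors give $\|G\|_A\to0$. By Theorem 1(iii), an interpolatory projector with bounded entries needs $cn$ entries in some column just to keep $\|G\|_A$ away from 1.

## 6 Remarks on the Choice of the Projector

The saving can already be seen for a zero of order 6. The binomial stencil $(1,3,3,1)$ uses 2 entries per fine unknown. Let $n$ be a multiple of $2b$, with $b\ge3$ fixed. Split the grid into blocks of $2b$ points, labelled $y=\pm1,\pm3,\dots,\pm(2b-1)$. Every quadratic polynomial $p$ satisfies

$$
p(-y)=p(y)-2y\,p'(0).
$$

As the $b$ coarse unknowns of a block, take $p(1),p(3),\dots,p(2b-3)$ and $p'(0)$. Then $b-1$ fine values need one coarse unknown each, and their mirror images need two. The two end values need at most three, since $p(1)$, $p(3)$ and $p'(0)$ determine $p$.

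The resulting coarse space contains all blockwise quadratics. On a block, the distance to the quadratics is at most a constant, depending on $b$, times the norm of the third differences. So Lemma 1 gives uniform convergence for $f\ge\gamma(1-\cos\theta)^3$. The average number of entries per fine unknown is at most $3/2+3/(2b)$. Order 6 is thus reached with almost the same number of entries as the projector of [3].

The proof in [3] uses the Toeplitz structure mainly through the comparison $A\ge\gamma\mathcal T_n[1-\cos\theta]$. In Theorem 4 the structure is essential, as a standard dimension count shows. Let $4$ divide $n$. The subspaces of $\mathbb R^n$ of dimension $n/4$ form a manifold of dimension $3n^2/16$. Consider those that lie in $\operatorname{range}P^T$ for some $P$ with $n/2$ rows and fewer than $n^2/8$ nonzero entries. They form a semialgebraic set of dimension less than $n^2/8+n^2/16$, so we can choose a subspace $U$ outside its closure.

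There is then a $c>0$ such that each of these coarse spaces is at distance at least $c$ from some unit vector of $U$. Let $A$ equal $\delta I$ on $U$ and $I$ on $U^\perp$. Then $\beta\ge c^2/\delta$, so $\|G\|_A\to1$ as $\delta\to0$, uniformly over all these projectors. Yet any coarse space containing $U$ gives $G=0$ with $\rho=1$. General positive definite matrices can therefore require $n^2/8$ nonzero entries, against $n^{1+o(1)}$ for Toeplitz matrices.

Theorems 3 and 4 concern the number of nonzero entries in exact arithmetic. Their constants are large, and we prove no bound on the conditioning of $P$. They do not give a faster solver, since a long stencil can also be applied by the FFT. They are also two-grid statements: the coarse matrix is in general not Toeplitz, and we make no claim about the recursive method.

## 7 Concluding Remarks

We have examined how far the restriction to zeros of order at most 2 in [3] can be relaxed. For fixed stencils, and for interpolatory projectors with bounded entries, the number of entries must grow linearly with the order. For general projectors, $q^{o(1)}$ entries per unknown suffice for order $2q$. With $n^{o(1)}$ entries per unknown, it is enough that the zero set of $f$ has measure less than $\pi$. The order condition thus forces a projector to be wide, but does not force linearly many entries per unknown.

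We do not know whether a bounded number of entries per unknown suffices for all orders. A negative answer would be a lower bound on sparse covers of the explicit spaces of polynomials on a uniform grid. Lower bounds of this kind are closely related to matrix rigidity; see Dvir, Golovnev and Weinstein [18].
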